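# Adaptive Wage Setting at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Matching Regret Bounds in the Horizon, the Welfare Weight and the Concentration of Lemons**

## 1. Introduction

### Motivation

In the monopsony problem (GMP) of [Gonzalez, 2023], a firm offers wages to $K$ workers in turn. It sees productivity only after a hire and never sees reservation wages. It puts weight $\lambda$ on workers' surplus. The main theorem there bounds regret by $O(K^{2/3}\log^{1/3}K)$, against a lower bound of $\Omega(K^{2/3})$.

This leaves two questions. The first is whether the logarithm is necessary. The second concerns *lemons*: workers whose reservation wage exceeds their productivity. Lemons make welfare jump downwards, so a good wage can hide between the points of any grid. Against all wages in $[0,1]$, no sublinear bound can hold for every sequence, and the theorem needs a hypothesis on lemons. We determine how much they cost.

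### Key Results

Let $L$ bound the density of the losses caused by lemons (Definition 1). Every sequence without lemons has $L=0$. We prove that, up to universal constants, the minimax regret is

$$\rho=\min\{K,\ \tau K,\ \tau^{1/3}K^{2/3}\},\qquad \tau=\log(2-\lambda+L), \tag{1}$$

for all $K\ge1$, $\lambda\in[0,1]$ and $L\ge0$. The upper bound is adversarial, and the lower bound uses iid workers. In the main range $K^{-1/2}\le\tau\le K$, this gives three improvements.

- **Horizon.** For fixed $\lambda<1$ and $L$, regret is $\Theta(K^{2/3})$. The logarithm disappears, even when the firm does not know $L$.
- **Adverse selection.** For $L\ge2$, regret is $\Theta(K^{2/3}\log^{1/3}L)$. Earlier bounds are polynomial in the density bound, even for $\lambda=0$.
- **Welfare weight.** Without lemons, regret is $\Theta((1-\lambda)^{1/3}K^{2/3})$.

We also close the logarithmic gap for adaptive optimal taxation, and find the minimax rate when feedback is lost at random.

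### Literature Review

- **Adaptive policy design.** The exponent $2/3$ for posted prices is due to [Kleinberg and Leighton, 2003]. Tempered Exp3 and the bound $O(K^{2/3}\log^{1/3}K)$ come from the taxation problem of [Cesa-Bianchi et al., 2025], and [Gonzalez, 2023] carries them over to wages. Like them, we estimate surplus as an integral of acceptance decisions.
- **Unknown values.** For $\lambda=0$, the GMP is the first-price auction with bandit feedback of [Cesa-Bianchi et al., 2024]. They prove linear regret for general iid inputs and $\Theta(K^{2/3})$ under a fixed density bound. Their uniform grid makes the upper bound polynomial in the density, as in [Cohen-Addad and Kanade, 2017]. They have no unobserved surplus.
- **Threshold queries.** To estimate a distribution function, [Okoroafor et al., 2023] query the quantiles of an exponential-weights distribution and bracket the values in between. We borrow this device. Here the upper bracket serves as an optimistic payoff, and the queries must themselves have low regret.
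- **Regularisation.** We use the Tsallis entropy [Audibert and Bubeck, 2009] [Abernethy et al., 2015], arranged on a tree in the spirit of chaining [Cesa-Bianchi et al., 2017] and nested entropies [Martin et al., 2022]. Tsallis entropy across groups is combined with Shannon entropy within groups in [Erez and Koren, 2021].

## 2. Set-Up

Worker $i$ has productivity $u_i\in[0,1]$ and reservation wage $v_i\in[0,1]$. The firm offers $x_i\in[0,1]$ and observes whether $v_i\le x_i$. If so, it also observes $u_i$. With $\kappa=1-\lambda$, welfare is

$$S_i(x)=\mathbb 1(v_i\le x)\big(u_i-x+\lambda(x-v_i)\big)=\mathbb 1(v_i\le x)(u_i-\lambda v_i-\kappa x)\in[-1,1].$$

An environment $\nu$ is a law for the sequence of workers, independent of the firm's randomisation. Deterministic sequences are included. The regret of a policy $\pi$ is

$$\mathcal R(\pi,\nu)=\mathbb E\Big[\sup_{x\in[0,1]}\sum_{i=1}^K S_i(x)-\sum_{i=1}^K S_i(x_i)\Big].$$

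Write $d_i=(v_i-u_i)_+$ and $D(x,y)=\sum_i d_i\mathbb 1(x<v_i\le y)$. Checking the three possible positions of $v_i$ gives

$$S_i(x)-S_i(y)\le\kappa(y-x)+d_i\mathbb 1(x<v_i\le y)\qquad\text{for }x\le y. \tag{2}$$

**Definition 1: Lemon Density.** An environment belongs to $\mathcal E_L$ if, for all $i$ and $x<y$,
$$\mathbb E\big[d_i\mathbb 1(x<v_i\le y)\mid (u_j,v_j)_{j<i}\big]\le L(y-x).$$

Workers with $u_i\ge v_i$ are unrestricted. The condition also holds, for arbitrary productivities, if each $v_i$ has density at most $L$ given the earlier workers.

Logarithms are natural, and all implicit constants are universal.

## 3. Algorithmic Bounds

### Algorithm

Let $B\ge2$ be a power of two. Divide $(0,1]$ into *cells* $C_b=((b-1)/B,\,b/B]$. Let $\mathcal D$ be the family of sets obtained by repeatedly halving $\{1,\dots,B\}$, from the two halves down to the singletons. On the simplex define

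$$\Psi(p)=-2\sum_{I\in\mathcal D}w_I\sqrt{p(I)},\qquad w_I=\begin{cases}\sqrt K,&|I|=1,\\ \sqrt{BK}\,(|I|/B)^{3/4},&|I|>1.\end{cases}$$

**Algorithm 1: Nested Quantile Offers**

**Input** $K,\lambda,B$ and a mode: *coarse*, or *fine* with a rate $\eta>0$. Set $\gamma=1/B$. In coarse mode set $\eta=0$.

**For** $i=1,\dots,K$:

1. Let $p_i$ minimise $\langle p,\sum_{j<i}y_j\rangle+\Psi(p)$ over the simplex, and put $P_{ik}=\sum_{b\le k}p_{ib}$. Let $f_{ib}$ be the density on $C_b$ proportional to $\exp(-\eta\sum_{j<i}\hat\ell_j)$. Let $\mu_i$ have density $p_{ib}f_{ib}$ on each $C_b$.

2. Form *blocks*. In fine mode, cut each $C_b$ into $\lceil Bp_{ib}\rceil$ intervals $J=(J^-,J^+]$ of equal $\mu_i$-mass. In coarse mode, the blocks are the cells, and we set $J^-=J^+=b/B$ for $J=C_b$.

3. Draw a block $J_i$, choosing $J$ with probability $\mu_i(J)$. Let $b_i$ index its cell. Initialise $\hat\ell_i=0$ and $\hat g_i=0$.

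4. Independently, take one of three actions.
   - With probability $(1-\gamma)/2$, offer $J_i^+$ and set $Y=1-\mathbb 1(v_i\le J_i^+)(u_i-J_i^+)_+$.
   - With probability $(1-\gamma)/2$, offer $J_i^-$ and set $Y=\mathbb 1(v_i\le J_i^-)(J_i^+-u_i)_+$.
   - With probability $\gamma$, *probe*. Draw $Z$ uniformly from $(0,1]$, put $k=\lceil BZ\rceil-1$, and offer $\max\{Z,b_i/B\}$. If $b_i\le k$ and the worker accepts, set $\hat g_{ib}=\lambda\mathbb 1(b\le k)/(\gamma P_{ik})$ for all $b$.

5. Unless the round was a probe, set
$$\hat\ell_i(x)=\frac{2Y\,\mathbb 1(x\in J_i)}{(1-\gamma)\mu_i(J_i)}.$$

6. Set $y_{ib}=\tilde\ell_{ib}+\hat g_{ib}$. Here $\tilde\ell_{ib}=-\eta^{-1}\log\int_{C_b}f_{ib}e^{-\eta\hat\ell_i}$ in fine mode, and $\tilde\ell_{ib}=\hat\ell_i(b/B)$ in coarse mode.

The algorithm uses $u_i$ only after a hire. Each of its three features yields one of the improvements. The tree regulariser removes $\log K$. The quantile blocks resolve very short wage intervals, although there are never more than $2B$ blocks. Finally, a probe can only raise the wage, so by (2) it costs at most $\kappa+d_i$ in coarse mode.

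### Upper Bound

**Theorem 2: Adversarial Upper Bound.** Fix any sequence of workers in $[0,1]^2$ and any $x\in[0,1]$. Let $R(x)=\sum_iS_i(x)-\mathbb E\sum_iS_i(x_i)$ under Algorithm 1.

(a) In coarse mode, with $x^+$ the smallest of $1/B,2/B,\dots,1$ that is at least $x$,
$$R(x)\le32\sqrt{BK}+\frac{2\kappa K+D(0,1)}{B}+D(x,x^+).$$

(b) In fine mode, for every integer $m\ge2$,
$$R(x)\le32\sqrt{BK}+8\eta BK+\frac{\log m}{\eta}+\frac{7K}{B}+D\Big(x,\,x+\frac2{Bm}\Big).$$

With $B\asymp K^{1/3}$, part (a) gives regret $O(K^{2/3})$ against the wages $b/B$ for every sequence. Part (b) shrinks the window in which lemons matter by a factor of order $m$, at a cost logarithmic in $m$.

### Corollaries of the Upper Bound

**Corollary 3: Regret Rates.**

(i) Either Algorithm 1, tuned using $(K,\lambda,L)$, or the constant wage $1$ has regret $O(\rho)$ throughout $\mathcal E_L$.

(ii) Fine mode with $B\asymp K^{1/3}$ and $\eta=K^{-2/3}$ has regret $O(K^{2/3}\log(2+L))$ on $\mathcal E_L$, for all $L$ simultaneously.

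(iii) If all reservation wages are multiples of $1/M$ for a known integer $M$, regret $O(K^{2/3}\log^{1/3}(3M))$ is attainable with no condition on lemons.

**Corollary 4: Taxes and Auctions.**

(i) For the taxation objective $x\mathbb 1(x\le v_i)+\lambda(v_i-x)_+$ with feedback $\mathbb 1(x\le v_i)$, regret at most $56(1-\lambda)^{1/3}K^{2/3}$ is attainable on every sequence in $[0,1]$. For fixed $\lambda$, this matches the $\Omega(K^{2/3})$ bound of [Cesa-Bianchi et al., 2025].

(ii) Let $\lambda=0$ and let each pair $(u_i,v_i)$ have marginal density at most $1/\sigma$, as in [Cesa-Bianchi et al., 2024]. Then $\sup_x\mathbb E\sum_i(S_i(x)-S_i(x_i))=O(K^{2/3}\log^{1/3}(3/\sigma))$ is attainable.

### Lower Bound

**Theorem 5: Stochastic Lower Bound.** There is a universal $c>0$ such that, for all $K,\lambda,L$ and every policy $\pi$, some iid environment $\nu\in\mathcal E_L$ has $\mathcal R(\pi,\nu)\ge c\rho$.

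As in [Kleinberg and Leighton, 2003], we build many wage zones of nearly equal value and improve one of them. For large $L$, we also hide the relevant workers of each zone in one of about $L$ slots. The firm must then run a noisy binary search in a zone before it can test that zone.

**Corollary 6: Minimax Optimality.** $\inf_\pi\sup_{\nu\in\mathcal E_L}\mathcal R(\pi,\nu)=\Theta(\rho)$.

This combines Corollary 3(i) and Theorem 5. Taking $L=e^K$ shows that, for every $\lambda$, each policy has linear regret on some sequence. Thus Theorem 3 of [Gonzalez, 2023], read with its supremum over $[0,1]$, does require a restriction on lemons. For $\lambda=0$ this already follows from Theorem 1 of [Cesa-Bianchi et al., 2024].

## 4. Structural Analysis

### Limited Information Processing Capacity

Suppose that each round's feedback reaches the firm only with a known probability $q>0$, independently of everything else. The firm knows whether it has arrived. [Gonzalez, 2023] treats this model for $q$ of order at least $(\log K/K)^{1/6}$. We need no such condition.

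**Proposition 7: Label-Efficient Minimax Regret.** For every $q\in(0,1]$, the minimax regret on $\mathcal E_L$ is
$$\Theta\big(\min\{K,\ \tau K,\ (\tau/q)^{1/3}K^{2/3}\}\big).$$

For fixed $\tau>0$, average regret can therefore vanish exactly when $qK\to\infty$.

## 5. Conclusion

The difficulty of the GMP is governed by the single index $\log(2-\lambda+L)$, and it is the same for iid and adversarial workers up to constants. Our guarantees concern expected regret against oblivious environments. The optimal dependence on $L$ uses knowledge of $L$, and we leave open whether Corollary 3(ii) can be improved.

## 6. Additional Material

### Proof of Theorem 2

Let $\mathbb E_i$ denote expectation given the first $i-1$ rounds. Put $W_i(x)=(x-v_i)_+$. For a block $J\subseteq C_b$ of round $i$, define

$$\bar S_i(J)=\mathbb 1(v_i\le J^+)(u_i-J^+)_+-\mathbb 1(v_i\le J^-)(J^+-u_i)_++\lambda W_i(b/B),$$

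and write $\bar S_i(x)=\bar S_i(J)$ for $x\in J$.

**Step 1: Moments.** In a probe with a given $Z$, the event $b_i\le k$ has probability $P_{ik}$, and on it the offer is $Z$. Also $b\le k$ exactly when $Z>b/B$. Hence
$$\mathbb E_i\hat g_{ib}=\lambda\int_{b/B}^1\mathbb 1(v_i\le z)\,dz=\lambda\big(W_i(1)-W_i(b/B)\big).$$
The mean of $\hat\ell_i(x)$ is the sum of the two possible values of $Y$ for the block containing $x$. So, for $x\in C_b$,

$$\mathbb E_i[\hat\ell_i(x)+\hat g_{ib}]=1+\lambda W_i(1)-\bar S_i(x). \tag{3}$$

By Jensen's inequality, $0\le\tilde\ell_{ib}\le\int_{C_b} f_{ib}\hat\ell_i$. This integral is zero in a probe, and otherwise equals $2Y\mathbb 1(b_i=b)/((1-\gamma)p_{ib})$. Since $Y\in[0,1]$ and $\gamma\le1/2$,

$$\mathbb E_i\tilde\ell_{ib}^{\,2}\le\frac8{p_{ib}},\qquad \mathbb E_i\hat\ell_i(x)^2\le\frac8{\mu_i(J)}\quad(x\in J). \tag{4}$$

**Step 2: Regret across cells.** We claim that in both modes, for every $b$,

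$$\mathbb E\sum_i\big(\langle p_i,y_i\rangle-y_{ib}\big)\le32\sqrt{BK}. \tag{5}$$

Let $\Phi_i$ be the function minimised by $p_i$. The singleton terms make $\Psi$ strictly convex with infinite slope at the boundary, so $p_i$ is unique and has positive coordinates. On the simplex we therefore have $\Phi_i(p)=\Phi_i(p_i)+\Delta(p,p_i)$, where
$$\Delta(p',p)=\sum_{I\in\mathcal D}w_I\frac{\big(\sqrt{p'(I)}-\sqrt{p(I)}\big)^2}{\sqrt{p(I)}}$$
is the Bregman divergence of $\Psi$. Thus
$$\Phi_{i+1}(p_{i+1})-\Phi_i(p_i)=\langle p_{i+1},y_i\rangle+\Delta(p_{i+1},p_i).$$
Since $\Psi\le0$, we have $\Phi_{K+1}(p_{K+1})\le\sum_iy_{ib}$. Summing over $i$ gives

$$\sum_i\big(\langle p_i,y_i\rangle-y_{ib}\big)\le-\Psi(p_1)+\sum_iH_i,\qquad H_i=\langle p_i-p_{i+1},y_i\rangle-\Delta(p_{i+1},p_i).$$

Call $I$ a level-$r$ set if $|I|=B2^{-r}$. Cauchy–Schwarz on each level gives
$$-\Psi(p_1)\le2\sqrt{BK}\Big(1+\sum_{r\ge1}2^{-r/4}\Big)\le13\sqrt{BK}.$$

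For scalars $p,w>0$ and $p',c\ge0$, use $p-p'\le2\sqrt p(\sqrt p-\sqrt{p'})$ and complete the square to get
$$c(p-p')-w\frac{(\sqrt p-\sqrt{p'})^2}{\sqrt p}\le\frac{p^{3/2}c^2}{w}.$$
Consequently, whenever $y_i=\sum_Ic_I\mathbb 1_I$ with all $c_I\ge0$,

$$H_i\le\sum_Ip_i(I)^{3/2}c_I^2/w_I. \tag{6}$$

Outside probes, take $c_{\{b\}}=\tilde\ell_{ib}$. By (4), this case contributes at most $8K^{-1/2}\sum_b\sqrt{p_{ib}}\le8\sqrt{B/K}$ to $\mathbb E_iH_i$.

In a probe, $y_i$ is a non-negative multiple of the indicator of $\{1,\dots,k\}$, where $k<B$. This set is the disjoint union of the left halves $I\in\mathcal D$ whose right sibling contains $k+1$. A given $I$ occurs for at most $|I|$ values of $k$, all with $k\ge\max I$. For each $k$, the multiple is non-zero with probability at most $\gamma P_{ik}/B$, and it is at most $1/(\gamma P_{ik})$. As $\gamma B=1$,
$$\mathbb E_i[c_I^2\mathbb 1(\text{probe})]\le|I|/P_{i,\max I}.$$
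On any one level,
$$\sum_I\frac{p_i(I)^{3/2}}{P_{i,\max I}}\le\sum_I\frac{p_i(I)}{\sqrt{P_{i,\max I}}}\le\int_0^1t^{-1/2}\,dt=2.$$
Every level-$r$ set, including a singleton, has $|I|/w_I\le2^{-r/4}\sqrt{B/K}$. By (6), probes contribute at most $2\sqrt{B/K}\sum_{r\ge1}2^{-r/4}\le11\sqrt{B/K}$ to $\mathbb E_iH_i$. Since $13+8+11=32$, (5) follows.

**Step 3: Coarse mode.** Here $\bar S_i=S_i(b/B)$ on $C_b$. By (3) and (5),
$$\sum_iS_i(x^+)-\mathbb E\sum_iS_i(b_i/B)\le32\sqrt{BK}.$$
The offer differs from $b_i/B$ only in a probe, and is then higher. By (2), probes cost at most $\gamma\sum_i(\kappa+d_i)=(\kappa K+D(0,1))/B$ in expectation. Replacing $x^+$ by $x$ adds at most $\kappa K/B+D(x,x^+)$. This proves (a).

**Step 4: Regret within cells.** In fine mode there are at most $2B$ blocks, each of mass at most $1/B$. By (4), $\mathbb E_i\int\hat\ell_i^2\,d\mu_i\le16B$. The inequalities $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and $\log z\le z-1$ then give
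$$\mathbb E_i\langle p_i,\tilde\ell_i\rangle\ge\mathbb E_i\int\hat\ell_i\,d\mu_i-8\eta B.$$

Put $h=1/(Bm)$, and let $Q=((t-1)h,th]$ for an integer $1\le t\le Bm$. It lies in a single cell $C_b$. Telescope, restrict the integral to $Q$, and apply Jensen's inequality:
$$\sum_i\tilde\ell_{ib}=-\frac1\eta\log\Big(B\int_{C_b}e^{-\eta\sum_i\hat\ell_i}\Big)\le\frac{\log m}\eta+\frac1h\int_Q\sum_i\hat\ell_i.$$
Substituting both bounds into (5) and using (3) yields

$$\mathbb E\sum_i\Big(\frac1h\int_Q\bar S_i-\int\bar S_i\,d\mu_i\Big)\le32\sqrt{BK}+8\eta BK+\frac{\log m}\eta. \tag{7}$$

**Step 5: From $\bar S_i$ to welfare.** Let $J\subseteq C_b$ be any block and let $z\in[J^-,J^+]$. The first two terms of $\bar S_i(J)$ sum to $\mathbb 1(v_i\le z)(u_i-J^+)$ if $v_i\notin J$. If $v_i\in J$, they exceed this quantity by an amount in $[0,1]$. Both $J^+-z$ and $W_i(b/B)-W_i(z)$ lie in $[0,1/B]$. Hence

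$$\bar S_i(J)-\mathbb 1(v_i\in J)-\frac1B\le S_i(z)\le\bar S_i(J)+\frac1B. \tag{8}$$

The drawn block contains $v_i$ with probability at most $1/B$. A probe has probability $1/B$, and $\bar S_i(J_i)-S_i(x_i)\le3$ always. So $\int\bar S_i\,d\mu_i-\mathbb E_iS_i(x_i)\le5/B$. With the upper bound in (8), this shows that
$$\frac1h\int_QR(z)\,dz\le32\sqrt{BK}+8\eta BK+\frac{\log m}\eta+\frac{6K}B.$$

If $x\le1-h$, choose $Q\subseteq(x,x+2h]$. Otherwise choose $Q=(1-h,1]$. For $z\in Q$ with $z\ge x$, (2) gives $R(x)-R(z)\le2hK+D(x,x+2h)$. The case $z<x$ arises only for the second choice, and then
$$S_i(x)-S_i(z)\le\mathbb 1(z<v_i\le x)(1-v_i)\le h.$$
Average over $Q$ and use $2h\le1/B$ to obtain (b). ∎

### Proof of Corollaries 3 and 4

For $1/h$ an integer, let $\Lambda(h)=\max_{1\le t\le 1/h}D((t-1)h,th)$. Since $e^z\le1+2z$ on $[0,1]$, Definition 1 and successive conditioning give $\mathbb Ee^{D((t-1)h,th)}\le e^{2LhK}$. By Jensen's inequality,

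$$\mathbb E\Lambda(h)\le2LhK+\log(1/h). \tag{9}$$

Uniformly in $x$, the terms involving $D$ in Theorem 2 total at most $3\Lambda(h)$, with $h=1/B$ in (a) and $h=1/(Bm)$ in (b). We apply the theorem conditionally on the workers. Put $s=\kappa+L$, so that $\tau=\log(1+s)$.

**Corollary 3(i) for $s\le2$.** Here $\tau\le s\le2\tau$. By (2), the constant wage $1$ has regret at most $sK$. If $s^2K\le1$, this is at most $s^{1/3}K^{2/3}$ and is $O(\rho)$.

Otherwise use coarse mode with $(s^2K)^{1/3}<B\le2(s^2K)^{1/3}$. By (9) and $\log B\le\sqrt{BK}$, regret is at most
$$35\sqrt{BK}+6sK/B\le56\,s^{1/3}K^{2/3}=O(\rho).$$

**Tuning fine mode.** Suppose $\max\{1,\log m\}\le t<K$. Choose
$$(K/t)^{1/3}<B\le2(K/t)^{1/3},\qquad \eta=\sqrt{t/(8BK)}.$$
Then the first four terms of Theorem 2(b), and also $\log(Bm)$, are $O(t^{1/3}K^{2/3})$. If $t\ge K$, we use the trivial regret bound $2K\le 2t^{1/3}K^{2/3}$ instead.

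**The remaining claims.**

- For Corollary 3(i) with $s>2$, take $m=\lceil s\rceil$ and $t=\tau$. Then $LhK\le K/B$ in (9).
- For Corollary 3(ii), keep the stated $B$ and $\eta$. Take $m=\max\{2,\lceil L\rceil\}$, which enters only the analysis.
- For Corollary 3(iii), take $m=3M$ and $t=\log m$. Total welfare is non-increasing on each $[k/M,(k+1)/M)$, so some multiple $x$ of $1/M$ is optimal. At this wage, $D(x,x+2h)=0$.
- For Corollary 4(i), use wage $1-x$, reservation wage $1-v_i$ and productivity $1$. This is a GMP with $L=0$, covered by the case $s\le2$.
- For Corollary 4(ii), take $m=\lceil2/\sigma\rceil$ and $t=\log(3/\sigma)$. For each fixed $x$, $\mathbb ED(x,x+2h)\le2hK/\sigma\le K/B$. ∎

### Proof of Theorem 5

Write $\mathrm{kl}$ for binary relative entropy. We use a standard change of measure.

**Lemma 8: Change of Measure.** Suppose two iid environments give the same feedback law at each wage outside a set $A$, and feedback laws with relative entropy at most $\alpha$ at each wage in $A$. Let $E$ be an event determined by the offers, on which at most $n$ offers lie in $A$. Then $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\le\alpha n$.

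*Proof.* Halt the policy just before it would exceed $n$ offers in $A$. The halted record determines whether $E$ occurs. By the chain rule, its two laws have relative entropy at most $\alpha n$. Apply the data processing inequality. ∎

**Step 1: The environments.** We may assume $s=\kappa+L>0$. Put $s'=\min\{s,1\}$. Choose $m,N$ and then $a$ as follows, with $\delta=1/(600N)$.

| Case | $m$ | $N$ | $a$ |
|---|---|---|---|
| I: $L<2^{21}$ | $1$ | $\max\{16,\lceil(s'^2K)^{1/3}\rceil\}$ | $\min\{L,\lambda\}\,\delta$ |
| II: $L\ge2^{21}$ | $\lfloor L/32\rfloor$ | $\max\{16,\lceil3(K/\log m)^{1/3}\rceil\}$ | $32\delta$ |

Let $\epsilon=a+\kappa\delta$. Then $\epsilon=s'\delta$ in Case I, and $32\delta\le\epsilon\le33\delta$ in Case II.

Put $z_j=1/2+j\delta$. For $1\le j\le N$, split the zone $A_j=[z_{j-1},z_j)$ into $m$ equal slots $A_{j1},\dots,A_{jm}$, closed on the left and open on the right. Define recursively

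$$G_0=\frac12,\qquad \beta_j=\frac{az_j+\kappa\delta G_{j-1}}{1-z_j},\qquad G_j=G_{j-1}+a+\beta_j. \tag{10}$$

Since $z_j\in[1/2,2/3]$, induction gives $\epsilon\le\beta_j\le3\epsilon$ and $G_j\le1/2+4N\epsilon\le3/4$.

For $\theta\in\{1,\dots,m\}^N$, let the law $F_\theta$ of $(u,v)$ consist of:

- mass $1/4$ at $(0,0)$, mass $1/4$ at $(1,1/2)$, and mass $1-G_N$ at $(1,1)$;
- for each $j$, a *group* with two parts: mass $a$ with $u=0$ and $v$ uniform on $A_{j\theta_j}$, and an atom of mass $\beta_j$ with $u=1$ and $v$ at the right endpoint of $A_{j\theta_j}$.

Obtain $F_\theta^j$ by moving the atom of group $j$ to the left endpoint of its slot. Only the uniform parts contain lemons, and their density is $am/\delta\le L$. All these environments therefore lie in $\mathcal E_L$.

**Step 2: The welfare gap.** Let $\mathbb S(x)$ be expected welfare under $F_\theta^j$. Let $V_k$ be the contribution, at wage $z_k$, of the atoms $(0,0)$ and $(1,1/2)$ and of groups $1,\dots,k$. Then $V_0=\lambda/8$, and
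$$V_k-V_{k-1}=-\kappa\delta G_{k-1}+\beta_k(1-z_k)-az_k+\lambda\int_{\text{group }k}(z_k-v)\,dF_\theta^j.$$
The first three terms cancel by (10), and the last lies in $[0,4\epsilon\delta]$. Thus $V_0\le V_k\le V_0+\epsilon/150$.

The contribution of a hired worker is non-increasing in the wage. So $\mathbb S(x)\le0\le V_0$ for $x<1/2$, and $\mathbb S(x)\le V_N$ for $x\ge z_N$. Now let $x\in A_k$ with $k\ne j$. If the atom of group $k$ rejects $x$, then $\mathbb S(x)\le V_{k-1}$. If it accepts, then $m>1$, the whole group accepts, and $\mathbb S(x)\le V_k+\delta$.

At the left endpoint $x^*$ of $A_{j\theta_j}$, on the other hand,
$$\mathbb S(x^*)\ge V_{j-1}-\delta\mathbb 1(m>1)+\beta_j(1-x^*)\ge V_0-\delta\mathbb 1(m>1)+\epsilon/3.$$
Since $\delta\mathbb 1(m>1)\le\epsilon/32$, every wage outside $A_j$ is suboptimal by at least $(\frac13-\frac1{150}-\frac1{16})\epsilon\ge\epsilon/4$. With $T_j$ the number of offers in $A_j$,

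$$\mathcal R(\pi,F_\theta^j)\ge\frac\epsilon4\,\mathbb E_\theta^j[K-T_j]. \tag{11}$$

**Step 3: Information.** Feedback takes three values: rejection, a hire with $u=0$, or a hire with $u=1$. At wages in $[1/2,z_N)$, each has probability at least $1/4$.

Two of our laws that differ only in group $j$ give identical feedback laws outside $A_j$. Inside $A_j$, the three probabilities differ by at most $4\epsilon$, $\epsilon$ and $3\epsilon$. Bounding relative entropy by the $\chi^2$ divergence, Lemma 8 applies with $\alpha=104\epsilon^2$. For the pair $F_\theta,F_\theta^j$, it applies with the smaller set $A=A_{j\theta_j}$.

**Step 4: Some hidden slot is rarely tested.** Draw $\theta$ uniformly and run the policy under $F_\theta$. Call the joint law $\bar{\mathbb P}$. Fix $j$ with $\bar{\mathbb E}T_j\le K/N$, and put
$$n_0=8K/N\le K/2,\qquad n_1=1/(8\alpha).$$
Markov's inequality gives $\bar{\mathbb P}(T_j>n_0)\le1/8$. Let $T_{jt}$ count the offers in $A_{jt}$. We claim that

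$$\bar{\mathbb P}(T_j\le n_0,\ T_{j\theta_j}>n_1)\le3/8. \tag{12}$$

In Case I, $\alpha n_0=832s'^2K/(600^2N^3)<1/8$. Hence $n_0<n_1$ and the event is empty.

In Case II, $\alpha n_0\le3K/N^3\le\frac18\log m$, and we use Fano's argument. Fix the coordinates of $\theta$ other than $j$, and let $\mathbb P_t$ be the law with $\theta_j=t$. Put $E_t=\{T_j\le n_0,\ T_{jt}>n_1\}$ and
$$\bar p=\frac1m\sum_t\mathbb P_t(E_t),\qquad \bar r=\frac1m\sum_t\mathbb P_1(E_t).$$
At most $n_0/n_1\le\log m$ of the events $E_t$ can occur together, so $\bar r\le(\log m)/m\le m^{-1/2}$. Lemma 8 and the joint convexity of $\mathrm{kl}$ give
$$\tfrac12\bar p\log m-\log2\le\mathrm{kl}(\bar p,\bar r)\le\alpha n_0\le\tfrac18\log m.$$
As $m\ge2^{16}$, we get $\bar p\le3/8$. Averaging over the other coordinates proves (12).

**Step 5: The regret.** By Step 4, there is a $\theta$ for which $E=\{T_j\le n_0,\ T_{j\theta_j}\le n_1\}$ has probability at least $1/2$ under $F_\theta$. By Lemma 8 and Pinsker's inequality, its probability under $F_\theta^j$ is at least $1/2-\sqrt{\alpha n_1/2}=1/4$. Then (11) gives
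$$\mathcal R(\pi,F_\theta^j)\ge\epsilon K/32.$$
In Case I this is $\Omega(\min\{s'K,\ s'^{1/3}K^{2/3}\})$, and $\tau\le15s'$. In Case II it is $\Omega(\min\{K,\ K^{2/3}\log^{1/3}m\})$, and $\tau\le2\log m$. Both bounds are $\Omega(\rho)$. ∎

### Proof of Proposition 7

If $qK<1$, the claimed rate is $K\min\{1,\tau\}$, and the constant wage $1$ attains it.

Otherwise, modify Algorithm 1. Divide $\hat\ell_i$ and $\hat g_i$ by $q$ when feedback arrives, and set them to zero when it does not. Multiply each $w_I$ by $q^{-1/2}$. The means in (3) are unchanged, and every second-moment bound grows by a factor $1/q$. Theorem 2 thus holds with $32\sqrt{BK/q}$ and $8\eta BK/q$ in place of $32\sqrt{BK}$ and $8\eta BK$. Apply (9) and multiply by $q$. The resulting bounds are at most those in the proof of Corollary 3(i), with $qK$ and $\eta/q$ in place of $K$ and $\eta$. The same tuning gives the upper bound.

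For the lower bound, random loss of feedback multiplies each one-round relative entropy by $q$. Repeat the proof of Theorem 5 with $\alpha=104q\epsilon^2$, and with $qK$ in place of $K$ in the definition of $N$. The bounds on $\alpha n_0$ still hold. Regret is again at least $\epsilon K/32$, which has the stated order. ∎
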